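# Exponentially Long Derivations of Causal Effects in Alternative Acyclic Directed Mixed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña and Bendtsen gave a three-rule calculus for causal effect identification in graphs with directed and undirected edges and additive errors. They left open how to decide whether some sequence of rules identifies a given effect. We show that this problem is PSPACE-hard. We also construct graphs with $9n+10$ nodes in which the calculus identifies the effect of one variable on the rest, but only after $2^n$ or more rule applications. This is optimal up to the constant in the exponent. Both lower bounds allow arbitrary probability manipulations free of charge, and both survive the addition of any sound rules that equate two interventional distributions. Moreover, a graph with nine nodes shows that no calculus of this form is complete. Finally, we show that one rule relating four distributions identifies all the effects in our construction with linearly many integrations.

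## 1. Introduction

Acyclic directed mixed graphs represent causal models with dependent errors. In the original ones (oADMGs), the dependence is described by bidirected edges. For these graphs the *do*-calculus (Pearl, 2009) is complete, and a polynomial-time algorithm decides whether it identifies a given effect (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). In the alternative ones (aADMGs), the errors are additive and form a Markov network over undirected edges (Peña, 2016). Peña and Bendtsen (2016) developed a calculus for aADMGs, as well as criteria based on a decomposition. They left open how to decide whether the calculus identifies an effect, and whether the two approaches are equivalent. Peña (2017) then gave a sound algorithm for arbitrary effects, and showed that it follows from such a calculus.

In this paper, we show that this line of work cannot end as it did for oADMGs. The reason is visible in the aADMG with edges $A\to B$ and $A-C-B$. Observing $C$ reveals its error and blocks the undirected path. Intervening on $C$ hides its error and leaves the path open. So an intervention cuts directed paths but keeps undirected ones open, and a derivation may have to introduce and withdraw the same intervention many times. We obtain the following results.

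- There are aADMGs with $9n+10$ nodes, and at most one edge between any two nodes, in which the calculus identifies $p(V\setminus X\mid\widehat X)$ but needs at least $2^n$ rule applications (Corollary 7). With one more node, the same holds for $p(Y\mid\widehat X)$, where $X$ and $Y$ are single variables (Theorem 9).
- Deciding whether the calculus identifies an effect is PSPACE-hard (Corollary 8).
- Both bounds remain true if the calculus is extended with any sound rules that equate two interventional distributions. No such extension is complete (Corollary 12).
- Every effect in the construction is identifiable, and a rule of a different form finds it quickly (Theorem 11).

We know of no earlier superpolynomial lower bound on derivation length for a causal calculus. The closest works are the following. Tikka et al. (2019) prove NP-hardness for identification under context specific independences, and Tikka et al. (2021) search exhaustively over *do*-calculus derivations. Freni et al. (2026) show that such a search semi-decides whether a given formula is derivable. Kivva et al. (2026) prove that the *do*-calculus is incomplete when the input consists of several marginal distributions. In our results, the input is the full observational distribution.

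Our proofs borrow two ideas from complexity theory. The directed moves in Section 3 are those of the reversible pebble game (Bennett, 1989). The use of one gadget per quantifier follows the hardness proofs for pebbling by Gilbert et al. (1980) and Chan (2013). Those proofs rely on a limit on the number of pebbles. A derivation has no such limit, and here all the obstacles come from the graph.

We proceed as follows. Section 2 defines models and derivations. Section 3 relates derivations to walks over sets of intervened nodes. Section 4 proves the lower bounds, and Section 5 gives the new rule. Section 6 summarizes the results and states what remains open.

## 2. Preliminaries

An aADMG $G$ over a finite set $V$ has directed and undirected edges and no directed cycle. We write $Pa(Z)$ and $Ch(Z)$ for the parents and children of a node $Z$, and we also write $Z$ for the set $\{Z\}$. A *model* for $G$ consists of equations
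$$Z=f_Z(Pa(Z))+U_Z,\qquad Z\in V,$$
over the reals, where the errors $U$ have a positive density $\pi$ that is Markov with respect to the undirected edges. The model is *linear Gaussian* if every $f_Z$ is linear and $\pi$ is Gaussian. An intervention on $I\subseteq V$ replaces the equations of $I$ with constants. Putting $u_Z=v_Z-f_Z(v_{Pa(Z)})$, a change of variables with unit Jacobian gives
$$q_I:=p(V\setminus I\mid\widehat I)=\pi(u_{V\setminus I}).\tag{1}$$
Equalities between densities are meant almost everywhere.

A *term* is an expression $p(A\mid\widehat I,W)$ with $A$, $I$ and $W$ disjoint and $A\ne\emptyset$. We call $I$ its *intervention set*. A term is *identifiable* if any two models with the same $q_\emptyset=p(V)$ agree on it. An *identity* is an equation between two terms. It is *valid* if it holds in every linear Gaussian model. We ask for no more than this in order to make the lower bounds as strong as possible.

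A node $C$ is a collider on a path if it appears as $\to C\leftarrow$ or $\to C\,-$, read in either direction. A set $S$ blocks the path if some collider is not an ancestor of $S$, or some non-collider is in $S$. The exception is that a non-collider between two undirected edges blocks only if its parents are in $S$ too. We write $A\perp Z\mid S$ if $S$ blocks all the paths between $A$ and $Z$.

The graph $G_{\widehat I}$ is obtained in two steps. First, join two nodes outside $I$ by an undirected edge if some undirected path between them has its interior in $I$. Second, delete the directed edges into $I$ and the undirected edges at $I$. The calculus of Peña and Bendtsen (2016, Section 5.1) consists of these identities.

- Rule 1: $p(A\mid\widehat I,Z,W)=p(A\mid\widehat I,W)$ if $A\perp Z\mid I\cup W$ in $G_{\widehat I}$.
- Rule 2: $p(A\mid\widehat I,\widehat Z,W)=p(A\mid\widehat I,Z,W)$ if that separation holds after deleting from $G_{\widehat I}$ the directed edges out of $Z$.
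- Rule 3: $p(A\mid\widehat I,\widehat Z,W)=p(A\mid\widehat I,W)$ if it holds after deleting from $G_{\widehat I}$ the incoming and undirected edges of those nodes of $Z$ that are not ancestors of $W$ in $G_{\widehat I}$.

Two remarks are in order. First, rule 3 read literally has some invalid instances. In the graph $W\leftarrow Z_1-Z_2-A$, it equates $p(A\mid W)$ with $p(A\mid\widehat{Z_1},\widehat{Z_2},W)=p(A)$. We regard only valid instances as part of the calculus, and we prove the soundness of those we use. Second, Peña and Bendtsen (2016, Section 5.2) state that $p(V\setminus X\mid\widehat X)$ is not identifiable when an undirected path joins $X$ to a child. Their argument uses singular error distributions, which we exclude. With positive densities, the graph in Section 1 already has $p(B,C\mid\widehat A)=p(B\mid A,C)\,p(C)$.

There is more than one way to formalize a sequence of rules. We use a narrow notion for upper bounds and a broad one for lower bounds.

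An *elementary derivation* is a list of terms that starts with $p(V)$. Each later term comes from earlier ones by marginalization, conditioning, the chain rule, or a rule of the calculus, as in the search of Tikka et al. (2021). Two collections of terms are *interderivable* if each can be obtained from the other by such steps.

A *family* assigns a positive density $q_I$ over $V\setminus I$ to every $I\subseteq V$ and every value of $I$. These densities need not come from a common model. A term is evaluated in a family by marginalizing and conditioning the appropriate $q_I$. A set $\mathcal E$ of identities *determines* a term if any two families that satisfy $\mathcal E$ and share $q_\emptyset$ agree on the term.

The laws of probability and algebra hold in every family. Therefore, whenever these laws and some rule applications turn a term into an expression in $p(V)$, the rule instances that were used determine the term. This covers elementary derivations as a special case.

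## 3. Derivations and Walks

In this section, we translate between derivations and a combinatorial game. Let $G$ be an aADMG with an edge $Y_1-Y_2$. A *state* is a set $I\subseteq V\setminus\{Y_1,Y_2\}$. A *move* passes from one state to another by adding or removing a node $Z$. It must be of one of two kinds:

- a *directed move*, which requires $Ch(Z)\subseteq I$, or
- an *undirected move*, which requires that, for some $i\in\{1,2\}$, every undirected path between $Z$ and $Y_i$ has an interior node outside $I$.

Neither condition depends on whether $Z\in I$, so every move can be reversed. A *walk* is a sequence of moves. A *piece* is a walk made of some undirected moves, then some directed moves, and then some undirected moves. A term $p(A\mid\widehat I,W)$ is *sensitive* if $Y_1,Y_2\in A\cup W$ and at least one of them is in $A$. The intervention set of a sensitive term is a state.

### 3.1 From Derivations to Walks

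**Theorem 1.** *Let $t=t'$ be a valid identity, where $t=p(A\mid\widehat I,W)$ and $t'=p(A'\mid\widehat{I'},W')$. Then $A=A'$. If $t$ is sensitive, then so is $t'$, and some piece leads from $I$ to $I'$.*

**Proof.** In the model with zero coefficients and independent standard normal errors, $t$ and $t'$ are the standard normal densities over $A$ and $A'$. Hence $A=A'$. Now let $t$ be sensitive, say with $Y_1\in A$.

Let $K$ consist of $A$ and the nodes joined to $A$ by an undirected path that avoids $W\cup W'$. Let $S$ consist of the nodes outside $K$ that have an undirected edge to $K$, so that $S\subseteq W\cup W'$. Let $E=V\setminus(K\cup S)$.

We first show that $S\subseteq W\cap W'$. Given $w\in S$, take an undirected path from $w$ to a node $a\in A$ whose interior lies in $K\setminus A$. Let $\pi_w$ be the following error distribution. All errors are standard normal. Those on the path form a Gaussian Markov chain with correlation $1/2$ between consecutive nodes, and the others are independent of everything else. Take $\pi_w$ and zero coefficients. Then $t$ depends on $v_w$ if and only if $w\in W$, and $t'$ depends on $v_w$ if and only if $w\in W'$. So $w\in W\cap W'$.

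Since $Y_1-Y_2$ is an edge and $Y_2\in A\cup W$, we have $Y_2\in A\cup S$. Thus $t'$ is sensitive. Put $J=I\cup E$ and $J'=I'\cup E$. These are states disjoint from $S$. Every undirected path from $E$ to $Y_1$ has an interior node in $S$. Hence undirected moves lead from $I$ to $J$, and from $J'$ to $I'$.

Next, we claim that no $z\in J\setminus J'$ has a directed path to $A\cup S$ whose other nodes are outside $J$. Such a $z$ lies in $I\setminus I'$ and in $K\setminus A$. So $z\notin A\cup I'\cup W'$, and $t'$ does not depend on $v_z$. Assume that the path exists, and cut it at its first node $w$ in $A\cup S$. Its interior then lies in $K\setminus(A\cup I)$, and so it avoids $W$. Give coefficient 1 to the edges of the path and 0 to all the others. After the intervention on $I$, the variable $w$ equals $v_z$ plus the errors of the nodes that follow $z$ on the path. There are two cases.

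- If $w\in A$, take independent standard normal errors. Then $w$ has mean $v_z$ under $t$.
- If $w\in S$, take the errors $\pi_w$. No two errors are negatively correlated, so $a=U_a$ and $w$ have positive covariance. The other nodes of $A\cup W$ lie on neither path and are independent of $(a,w)$. So $a$ has mean $\kappa(v_w-v_z)$ under $t$, for some $\kappa>0$.

In both cases $t$ depends on $v_z$, which contradicts validity. This proves the claim. It also holds with $J$ and $J'$ exchanged.

Let $R$ be the set of nodes with a directed path to $Y_1$ or $Y_2$, possibly of length zero, that has no node in $J$. Define $R'$ likewise from $J'$. If such a path avoided $J'$ but met $J$, its last node in $J$ would contradict the claim. By symmetry, $R=R'$.

A node outside $R\cup J$ has no child in $R$. So we can add all these nodes to $J$ by directed moves, children before parents, and reach $V\setminus R$. The same holds for $J'$. Hence directed moves lead from $J$ to $J'$. ∎

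The next theorem explains why probability manipulations cannot shorten the walk.

**Theorem 2.** *Let a set $\mathcal E$ of valid identities determine a sensitive term with intervention set $I^*$. Then some walk made of at most $|\mathcal E|$ pieces leads from $\emptyset$ to $I^*$.*

**Proof.** Form an auxiliary graph on the states. For each identity in $\mathcal E$ between sensitive terms, link the two intervention sets. By Theorem 1, it suffices to show that $\emptyset$ and $I^*$ are connected in this graph.

Assume that they are not. Put $\rho(I)=1/2$ if $I$ is in the component of $I^*$, and $\rho(I)=0$ for every other $I\subseteq V$. Define a family by letting $q_I$ be Gaussian with zero means and unit variances, whatever the value of $I$. All its correlations are zero, except that $Y_1$ and $Y_2$ have correlation $\rho(I)$ when $I$ is a state.

In this family, a term $p(A\mid\widehat I,W)$ that is not sensitive equals the standard normal density over $A$. A sensitive term is fixed by $A$ and $\rho(I)$. By Theorem 1, the family therefore satisfies $\mathcal E$. So does the family with $\rho\equiv0$. The two families share $q_\emptyset$ and differ on every sensitive term with intervention set $I^*$, which is a contradiction. ∎

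### 3.2 From Walks to Derivations

Withdrawing an intervention requires a conditional distribution of the node concerned. We now show when this distribution can be reused from an earlier step. For $Z\notin I$, put
$$r(Z,I)=p(Z\mid\widehat I,\,V\setminus(I\cup Z)).$$
The *cluster* $Cl(Z,I)$ is the set of nodes of $I$ that are joined to $Z$ by an undirected path with its interior in $I$.

**Theorem 3.** *Let $Z\notin I$, $Ch(Z)\subseteq I$ and $I\cup Z\neq V$. The following hold, using only instances of rules 2 and 3 that are true in every model.*

1. *$q_I$ is interderivable with the pair $q_{I\cup Z}$, $r(Z,I)$.*
2. *Let $Z'\notin I\cup Z$, and let every undirected path between $Z$ and $Z'$ have an interior node outside $I$. Then $r(Z,I)$ and $r(Z,I\cup Z')$ are interderivable.*
3. *Let $J$ contain $Ch(Z)$ but not $Z$, and let $Cl(Z,J)=Cl(Z,I)$. Then $r(Z,I)$ and $r(Z,J)$ are interderivable.*

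**Proof.** For part 1, the chain rule splits $q_I$ into $r(Z,I)$ and $p(V\setminus(I\cup Z)\mid\widehat I)$. Rule 3 equates the latter with $q_{I\cup Z}$, because $Z$ is isolated in the graph that the rule refers to. The equality is true in every model, since $v_Z$ enters Equation 1 only through $u_Z$.

For part 2, we check the condition of rule 2. In the graph concerned, $Z$ and $Z'$ are not adjacent and have no children, and all the other nodes are conditioned on. A path between them that has a directed edge is blocked at the tail of that edge. An undirected path is blocked at any interior node. The equality is true in every model, since $r(Z,I)=\pi(u_Z\mid u_{V\setminus(I\cup Z)})$ and the Markov property lets us drop $u_{Z'}$.

For part 3, remove from $I$, one at a time, the nodes outside $Cl(Z,I)\cup Ch(Z)$. Part 2 applies at each step, because otherwise the removed node would be in the cluster. Doing the same with $J$ leads to the same term. ∎

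## 4. Lower Bounds

This section encodes a quantified Boolean formula in an aADMG, so that a derivation of the effect of $X$ must evaluate the formula.

### 4.1 Construction

Let
$$\Phi=Q_1x_1\cdots Q_nx_n\,(T_1\vee\dots\vee T_m),$$
where $n,m\geq0$ and each $T_j$ is a consistent conjunction of literals. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer and Meyer, 1973). The disjunctive form used here follows from the conjunctive one by negation. We add a variable $x_0$, put $T_0=x_0$, and define
$$\varphi_i(x_0,\dots,x_i)=Q_{i+1}x_{i+1}\cdots Q_nx_n\,(T_0\vee\dots\vee T_m).$$
Then $\varphi_0(0)$ is equivalent to $\Phi$, and every $\varphi_i$ is true when $x_0=1$.

The construction has the *bits* $x_0,\dots,x_n$ and $c_0,\dots,c_n$, and a bit $d_i$ for each $i$ with $Q_i=\forall$. Informally, $c_i$ certifies $\varphi_i$, and $d_i$ records that the case $x_i=0$ has been checked. The bit $c_n$ has the *locks* $M_0,\dots,M_m$. Every other bit $b$ has a single lock $L_b$. We group the bits into the nested sets
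$$B_n=\{c_n\},\qquad B_{i-1}=B_i\cup\{x_i,d_i,c_{i-1}\},$$
omitting $d_i$ when $Q_i=\exists$.

The nodes of $G_\Phi$ are $X$, $Y_1$, $Y_2$, the locks, and two nodes $P_b$ and $N_b$ for each bit $b$. We read a state $I$ as follows. The bit $b$ has value 1 if $P_b\in I$, and value 0 otherwise. A lock is *closed* if it is in $I$, and *open* otherwise. A bit is *at rest* if it has value 0 and all its locks are closed, and a set of bits is at rest if all its members are. Table 1 assigns a condition, called a *guard*, to $X$ and to each lock.

**Table 1: Guards.**

| Node | Guard |
|---|---|
| $M_j$ | the bits $x_0,\dots,x_n$ satisfy $T_j$ |
| $L_{x_i}$ | $B_i$ is at rest |
| $L_{d_i}$ | $L_{x_i}$ is closed, $c_i=1$, $x_i=0$ |
| $L_{c_{i-1}}$ with $Q_i=\forall$ | $L_{x_i}$ is closed, $c_i=1$, $x_i=1$, $d_i=1$ |
| $L_{c_{i-1}}$ with $Q_i=\exists$ | $L_{x_i}$ is closed, $c_i=1$ |
| $X$ | $L_{x_0}$ is closed, $c_0=1$, $x_0=0$ |

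The edges of $G_\Phi$ are the following.

1. The edges $Y_1-Y_2$, $X-Y_1$ and $X-Y_2$.
2. For each bit $b$ with locks $L^1,\dots,L^k$, the undirected cycle
$$Y_1-N_b-P_b-L^1-\dots-L^k-Y_1,$$
and an undirected edge from $Y_2$ to each of $P_b,L^1,\dots,L^k$.
3. For each bit $b$, the edges $P_b\to Y_1$ and $N_b\to Y_2$.
4. For each node $Z$ with a guard, the edge $Z\to P_b$ if the guard demands $b=1$, the edge $Z\to N_b$ if it demands $b=0$, and the edge $Z\to L$ if it demands that the lock $L$ be closed.

In the order
$$M_0,\dots,M_m,\ L_{x_n},L_{d_n},L_{c_{n-1}},\ \dots,\ L_{x_1},L_{d_1},L_{c_0},\ L_{x_0},\ X,\tag{2}$$
each guard mentions only earlier locks. Hence $G_\Phi$ has no directed cycle. The guard of a lock mentions neither its own bit nor the locks of that bit. Hence no two nodes are joined by more than one edge.

### 4.2 Evaluating the Formula

**Theorem 4.** *If a walk in $G_\Phi$ leads from $\emptyset$ to $\{X\}$, then $\Phi$ is true. If, in addition, all the quantifiers are universal, then the walk makes a directed move under each of the $2^n$ assignments to $x_1,\dots,x_n$.*

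**Proof.** We first read the possible moves off the edges.

- $P_b$ and $N_b$ have no directed moves, since their children are in no state.
- An undirected move of $P_b$ must refer to $Y_1$. It requires that $N_b\notin I$ and that some lock of $b$ be open.
- An undirected move of $N_b$ must refer to $Y_2$. It requires $P_b\notin I$.
- An undirected move of a lock must refer to $Y_1$. It requires that another lock of the same bit be open.
- $X$ has no undirected move.

So no state of the walk contains both $P_b$ and $N_b$, and $N_b\in I$ implies $b=0$. This has three consequences.

(a) A directed move concerns a lock or $X$, and the guard of that node holds when it is made.

(b) A bit can cease to be at rest only by a directed move of one of its locks.

(c) Every move of $L_{x_i}$ is directed, and $x_i$ is constant while $L_{x_i}$ is closed.

An *$i$-stretch* is a part of the walk that starts with $B_i$ at rest, ends with $c_i=1$, and keeps $x_0,\dots,x_i$ at constant values $\sigma$. We prove by downward induction on $i$ that $\varphi_i(\sigma)$ is true for every $i$-stretch. We also prove that, if all the quantifiers are universal, the stretch contains a directed move under every extension of $\sigma$ to $x_0,\dots,x_n$.

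For $i=n$, the stretch contains a directed move of some $M_j$ by (b). Then $T_j(\sigma)$ holds by (a).

Now consider an $(i-1)$-stretch with values $\sigma$. Call one of its states *good* if $L_{x_i}$ is closed and $c_i=1$. Every good state ends an $i$-stretch within the given stretch. To see this, go backwards for as long as $L_{x_i}$ stays closed. We stop either at the start of the given stretch or just after a move that closes $L_{x_i}$. In the first case $B_i\subseteq B_{i-1}$ is at rest. In the second case $B_i$ is at rest by (a) and (c). In both cases $x_i$ is constant from there on, by (c).

By (a) and (b), the guard of $L_{c_{i-1}}$ holds at some state of the given stretch. That state is good. If $Q_i=\exists$, the induction hypothesis shows that $\varphi_i(\sigma,x_i)$ is true for some value of $x_i$, as required. If $Q_i=\forall$, that state has $x_i=1$ and $d_i=1$. Since $d_i$ was at rest at the start, the guard of $L_{d_i}$ held at an earlier state, which is good and has $x_i=0$. The induction hypothesis for the two resulting $i$-stretches gives both assertions.

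Finally, the guard of $X$ holds when $X$ is first added. The lock $L_{x_0}$ was open in the state $\emptyset$. The part of the walk since it was last closed is a $0$-stretch with $x_0=0$, and the theorem follows. ∎

**Theorem 5.** *If $\Phi$ is true, then $q_X=p(V\setminus X\mid\widehat X)$ has an elementary derivation in $G_\Phi$.*

**Proof.** We construct a walk from $\emptyset$ to $\{X\}$ and then convert it into a derivation. The walk uses two reversible actions, and no node $N_b$ is in the state between actions.

- To *flip* a bit $b$ that has an open lock, add or remove $P_b$. This is an undirected move that refers to $Y_1$.
- To *operate* a lock or $X$ whose guard holds, first add $N_b$ for each demand $b=0$ in the guard. These are undirected moves that refer to $Y_2$. Then add or remove the node by a directed move, and remove the nodes $N_b$ again.

Opening or closing a lock means operating it. Undoing some actions means reversing them in reverse order.

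**Table 2: The procedure Certify($i$), where $k=i+1$.**

| Line | Action |
|---|---|
| 1 | If $i=n$: open a lock $M_j$ whose guard holds, flip $c_n$, and stop |
| 2 | If $Q_k=\forall$: run Certify($k$), open $L_{d_k}$, flip $d_k$, and undo Certify($k$) |
| 3 | Open $L_{x_k}$, give $x_k$ a value that makes $\varphi_k$ true (the value 1 if $Q_k=\forall$), and close $L_{x_k}$ |
| 4 | Run Certify($k$) |
| 5 | Open $L_{c_i}$ and flip $c_i$ |

Suppose that $B_i$ is at rest and $\varphi_i$ is true at the current values of $x_0,\dots,x_i$. We claim that Certify($i$) in Table 2 is legal, changes only the bits in $B_i$ and their locks, and ends with $c_i=1$. This is clear for $i=n$. Let $i<n$ and assume the claim for $k$. In line 2, $x_k=0$ and $L_{x_k}$ is closed, so the call is legal and establishes the guard of $L_{d_k}$. The call can be undone, because none of the guards it uses mentions $d_k$ or $L_{d_k}$. Hence $B_k$ is at rest in line 3. After line 4, the guard of $L_{c_i}$ holds. This proves the claim.

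**Table 3: A walk from $\emptyset$ to $\{X\}$.**

| Line | Action |
|---|---|
| 1 | For $j=0,\dots,m$: flip bits among $x_0,\dots,x_n$ until $T_j$ holds, and close $M_j$ |
| 2 | Set $x_0=1$ and $x_1=\dots=x_n=0$ |
| 3 | For $i=n-1,\dots,0$, with $k=i+1$, run lines 4–6 |
| 4 | Close $L_{x_k}$ |
| 5 | If $Q_k=\forall$: run Certify($k$), close $L_{d_k}$, and undo Certify($k$) |
| 6 | Run lines 2–4 of Certify($i$), close $L_{c_i}$, and undo those lines |
| 7 | Flip $x_0$ to 0, close $L_{x_0}$, and run Certify(0) |
| 8 | Operate $X$, and undo lines 1–7 |

Table 3 gives the whole walk. Initially all the locks are open, so lines 1 and 2 are legal, and they leave $B_n$ at rest. During the loop, every $\varphi_i$ is true because $x_0=1$. Each round starts with $B_k$ at rest and ends with $B_i$ at rest. Lines 2–4 of Certify($i$) may be run while $L_{c_i}$ is open, because they do not involve that lock. Line 7 is legal because $\Phi$ is true, and it establishes the guard of $X$. In lines 5, 6 and 8, the node operated just before the undoing plays no part in the actions undone. So the walk is legal and ends in $\{X\}$. Note also that the locks $M_j$ are operated only while $c_n=0$, both in the forward actions and in their undoing.

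We now derive $q_I$ for the successive states of the walk. Consider a move between $I$ and $I\cup Z$, with $Z\notin I$. We claim that
$$q_I\ \text{ is interderivable with the pair }\ q_{I\cup Z},\ \ r(Z,I\cup Ch(Z)).\tag{3}$$
For a lock or $X$, this is part 1 of Theorem 3. Otherwise, $Z$ has a single child $Y_i$, and the move is an undirected move that refers to that child. Apply part 1 to $Y_i$ and then to $Z$. This shows that $q_I$ is interderivable with
$$r(Y_i,I),\qquad r(Z,I\cup Y_i),\qquad q_{I\cup Y_i\cup Z}.$$
By part 2, we may replace $r(Y_i,I)$ with $r(Y_i,I\cup Z)$. By part 1, this term and $q_{I\cup Y_i\cup Z}$ are together interderivable with $q_{I\cup Z}$. This proves (3). In both cases, $Cl(Z,I\cup Ch(Z))=Cl(Z,I)$.

When the walk adds $Z$, statement (3) yields $q_{I\cup Z}$ and also the term $r(Z,I\cup Ch(Z))$. When the walk removes $Z$, we need the corresponding term $r(Z,I\cup Ch(Z))$. By part 3 of Theorem 3, it is enough that $Z$ was added earlier with the same cluster. We check this for each kind of node.

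- If $Z=N_b$, or if $Z=P_b$ with $b\ne c_n$, the cluster is empty at every move of $Z$.
- If $Z=L_b$, the cluster is $\{P_b\}$ or $\emptyset$ according to the value of $b$. That value has not changed since $L_b$ was last added.
- If $Z=P_{c_n}$, the cluster depends only on which locks $M_j$ are closed. None of them has been operated since $Z$ was last added.
- If $Z=M_j$, then $c_n=0$, so the cluster $C$ consists of other locks of $c_n$. Here we use a separate walk from $\emptyset$ that closes the locks in $C$ and then $M_j$, as in line 1 of Table 3. It removes only nodes of the first kind above, so it can be converted into a derivation. It adds $M_j$ with cluster $C$.

The node $X$ is never removed. Thus $q_I$ is derived for every state of the walk, including $\{X\}$. ∎

### 4.3 Length and Complexity of Derivations

The following is our main result. It applies, for instance, to $p(V\setminus X\mid\widehat X)$, $p(Y_1,Y_2\mid\widehat X)$ and $p(Y_1\mid\widehat X,Y_2)$.

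**Theorem 6.** *Let $t$ be a sensitive term of $G_\Phi$ with intervention set $\{X\}$. The following are equivalent.*

1. *$\Phi$ is true.*
2. *$t$ has an elementary derivation.*
3. *The set of all valid identities determines $t$.*

*Moreover, if all the quantifiers of $\Phi$ are universal, then every set of valid identities that determines $t$ has at least $2^n$ members.*

**Proof.** Statement 1 implies statement 2 by Theorem 5, since $t$ comes from $q_X$ by marginalization and conditioning. Statement 2 implies statement 3, as noted in Section 2. Statement 3 implies statement 1 by Theorems 2 and 4.

Let $\mathcal E$ be a set of valid identities that determines $t$. Theorem 2 gives a walk from $\emptyset$ to $\{X\}$ with at most $|\mathcal E|$ pieces. The directed moves of a piece are consecutive and change no bit. So they are all made under one assignment to $x_1,\dots,x_n$. If all the quantifiers are universal, Theorem 4 shows that there are at least $2^n$ pieces. ∎

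**Corollary 7.** *For every $n$, there is an aADMG with $9n+10$ nodes in which the calculus identifies $p(V\setminus X\mid\widehat X)$, but every derivation applies at least $2^n$ distinct rule instances. This remains true if arbitrary valid identities are admitted as rules.*

**Proof.** Take $n$ universal quantifiers and $m=1$, and let $T_1$ be the empty conjunction. Then $\Phi$ is true. There are $3n+2$ bits and $3n+3$ locks, so $G_\Phi$ has $2(3n+2)+(3n+3)+3=9n+10$ nodes. Apply Theorem 6. ∎

A graph has fewer than $4^{|V|}$ terms, and a shortest elementary derivation repeats none of them. Hence the worst-case length of a shortest elementary derivation is $2^{\Theta(|V|)}$. For the same reason, exhaustive search decides in exponential time whether an elementary derivation exists.

**Corollary 8.** *Deciding whether the calculus identifies $p(V\setminus X\mid\widehat X)$ in a given aADMG is PSPACE-hard. This holds for every notion of derivability that includes the terms with an elementary derivation, and includes only terms determined by the valid identities.*

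**Proof.** The graph $G_\Phi$ can be built in polynomial time. By Theorem 6, under any such notion the effect is derivable if and only if $\Phi$ is true. ∎

The construction also separates the calculus from the decomposition-based criteria of Peña and Bendtsen (2016, Section 5.2). To identify $q_X$, those criteria need every undirected path between $X$ and its children to meet an ancestral set that excludes $X$. In $G_\Phi$, the path $X-Y_2-L_{x_0}$ consists of descendants of $X$. So the criteria never apply, whereas the calculus succeeds whenever $\Phi$ is true. By Corollary 8, no criterion that can be checked in polynomial time is equivalent to the calculus, unless P = PSPACE.

### 4.4 A Single Outcome

Let $G_\Phi^+$ be $G_\Phi$ with a new node $Y$ and the edges $Y_1\to Y\leftarrow Y_2$. We keep writing $V$ for the nodes of $G_\Phi$.

**Theorem 9.** *The conclusions of Theorem 6 hold for $p(Y\mid\widehat X)$ in $G_\Phi^+$. Hence so do Corollary 8 and, with $9n+11$ nodes, Corollary 7.*

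**Proof.** Let $\Phi$ be true. The derivation in Theorem 5 remains legal after $Y$ is marginalized out, because $Y$ is an unconditioned childless collider on every new path. Part 2 of Theorem 3 gives $p(Y\mid\widehat X,V\setminus X)=p(Y\mid V)$. The chain rule and marginalization then give $p(Y\mid\widehat X)$.

For the remaining assertions, we adapt the proof of Theorem 2. Let $\mathcal M(\rho)$ be the linear Gaussian model with $Y=Y_1+Y_2+U_Y$ and all the other coefficients zero. Its errors are standard normal and independent, except that $U_{Y_1}$ and $U_{Y_2}$ have correlation $\rho$. Call a term *responsive* if it differs between $\mathcal M(0)$ and $\mathcal M(1/2)$. The term $p(Y\mid\widehat X)$ is responsive. In a valid identity, either both sides are responsive or neither is.

Consider the family that takes $q_I$ from $\mathcal M(\rho(I\setminus Y))$, for some function $\rho$ with values in $\{0,1/2\}$. It satisfies every valid identity between terms that are not responsive. It satisfies a valid identity between responsive terms $p(A\mid\widehat I,W)$ and $p(A\mid\widehat{I'},W')$ whenever $\rho(I\setminus Y)=\rho(I'\setminus Y)$. So the proofs of Theorems 2 and 6 carry over, provided that each identity of the latter kind yields a valid identity of $G_\Phi$ between sensitive terms with intervention sets $I\setminus Y$ and $I'\setminus Y$.

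To show this, put $F=\{Y_1,Y_2\}\setminus W$ and $F'=\{Y_1,Y_2\}\setminus W'$. Responsiveness implies that $Y_1,Y_2\notin I\cup I'$, that $F$ and $F'$ are non-empty, and that $A$ meets both $F\cup Y$ and $F'\cup Y$. Extend an arbitrary linear Gaussian model of $G_\Phi$ by $Y=\alpha Y_1+\beta Y_2+U_Y$, with $U_Y$ standard normal and independent of the other errors. There are three cases.

*Case 1: $Y\in A$.* Marginalize both sides to $Y$. In $\mathcal M(0)$, a side depends on $v_{Y_i}$ exactly when it conditions on $Y_i$. So $F=F'$. Varying $\alpha$ and $\beta$ shows that every linear combination of $F$ has the same conditional mean and variance on both sides. Hence $p(F\mid\widehat I,W)=p(F\mid\widehat{I'},W')$ is valid in $G_\Phi$.

*Case 2: $Y\notin A$, and $A$ contains $F$ or $F'$.* Take $\alpha=\beta=0$. Then $Y$ can be deleted from both sides. This leaves a valid identity of $G_\Phi$ with a sensitive side, and the other side is sensitive by Theorem 1.

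*Case 3: otherwise.* Then $F=F'=\{Y_1,Y_2\}$, and $A$ contains exactly one of these nodes, say $Y_1$. Responsiveness forces $Y\in W\cap W'$. Let $\mu$ and $(\sigma_{ij})$ be the mean and covariance of $p(Y_1,Y_2\mid\widehat I,W\setminus Y)$. Under the left side, $Y_1$ has mean $\mu_1+\kappa\,(v_Y-\alpha\mu_1-\beta\mu_2)$, where
$$\kappa=\frac{\alpha\sigma_{11}+\beta\sigma_{12}}{1+\alpha^2\sigma_{11}+2\alpha\beta\sigma_{12}+\beta^2\sigma_{22}}.$$
The slope in $v_Y$ gives $\kappa$ as a function of $(\alpha,\beta)$. Its linear part gives $\sigma_{11}>0$ and $\sigma_{12}$, and then its denominator gives $\sigma_{22}$. The intercept then gives $\mu$. The same holds for the right side. Hence $p(Y_1,Y_2\mid\widehat I,W\setminus Y)=p(Y_1,Y_2\mid\widehat{I'},W'\setminus Y)$ is valid in $G_\Phi$. ∎

## 5. Identification Beyond the Calculus

In this section, we show that the effects above are identifiable whether or not $\Phi$ is true. We need one rule that relates four terms. It restates the Markov property of the errors in terms of interventions.

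**Theorem 10.** *Let $I$ and $J$ be disjoint sets of nodes of an aADMG, with no undirected edge between them. Then, in every model,*
$$q_{I\cup J}\;q_\emptyset=q_I\;q_J.$$

**Proof.** By Equation 1, $q_\emptyset/q_I=\pi(u_I\mid u_{V\setminus I})$. The errors $U_I$ and $U_J$ are independent given all the others. So
$$\pi(u_{I\cup J}\mid u_{V\setminus(I\cup J)})=\pi(u_I\mid u_{V\setminus I})\;\pi(u_J\mid u_{V\setminus J}),$$
which is the claim. ∎

**Theorem 11.** *For every $\Phi$, the effect $q_X$ is identifiable in $G_\Phi$. If intermediate results are reused, it can be computed from $p(V)$ with at most $2|V|$ one-dimensional integrations and $O(|V|^2)$ products and quotients.*

**Proof.** Let $Z\notin J$, and suppose that $Ch(Z)$ is disjoint from $J\cup Z$ and has no undirected edge to it. By the proof of part 1 of Theorem 3, integrating $q_{J\cup Ch(Z)}$ over $v_Z$ gives $q_{J\cup Z\cup Ch(Z)}$. Applying Theorem 10 to both of these terms, we get
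$$q_{J\cup Z}=\frac{q_\emptyset}{q_{Ch(Z)}}\int\frac{q_J\;q_{Ch(Z)}}{q_\emptyset}\,dv_Z.\tag{4}$$

Apply Equation 4 with $J=\emptyset$ to $Y_1$ and $Y_2$, and then to every $P_b$ and $N_b$. Next, take the remaining nodes in the order (2):

- for $Z=M_j$, use $J=\{M_0,\dots,M_{j-1}\}$;
- for $Z=L_b$, use both $J=\emptyset$ and $J=\{P_b\}$;
- for $Z=X$, use $J=\emptyset$.

The hypothesis of Equation 4 holds each time. Indeed, $P_b$ and $N_b$ have no undirected edge to their children, the children of a lock belong to other bits, and $X$ has undirected edges only to $Y_1$ and $Y_2$.

It remains to check that $q_{Ch(Z)}$ is available when $Z$ is a lock or $X$. By Table 1, each component of the undirected subgraph induced by $Ch(Z)$ is one of
$$\{P_b\},\quad\{N_b\},\quad\{L_b\},\quad\{P_b,L_b\},\quad\{M_0,\dots,M_m\},$$
and its locks precede $Z$ in (2). The terms for these components have already been computed. Theorem 10 combines them into $q_{Ch(Z)}$ with $O(|V|)$ operations. Equation 4 is used at most twice per node, which gives the bounds. ∎

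Thus Corollary 8 holds even for effects that are known to be identifiable. On the graphs of Corollary 7, the rule in Theorem 10 shortens the derivations exponentially. It also identifies effects that no set of identities can reach.

**Corollary 12.** *There is an aADMG with nine nodes in which $p(V\setminus X\mid\widehat X)$ is identifiable, but is not determined by the set of all valid identities. Hence no sound calculus whose rules equate two terms is complete for aADMGs.*

**Proof.** Take $n=m=0$. Then $\Phi$ is the empty disjunction, which is false. The graph $G_\Phi$ has two bits and two locks, so it has nine nodes. Apply Theorems 6 and 11. ∎

## 6. Conclusions

We have shown that shortest derivations in the calculus for aADMGs have length $2^{\Theta(|V|)}$ in the worst case, and that deciding whether a derivation exists is PSPACE-hard. Both results hold for a single treatment and a single outcome. They cannot be avoided by relaxing the graphical conditions of the rules or by adding rules of the same form, and no such change makes the calculus complete. The same limits apply to any extension of the calculus, by rules of this form, to graphs that also have bidirected edges, since those graphs include the aADMGs.

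Two questions remain open. The first is the exact complexity of deciding whether an elementary derivation exists, which we have shown to be PSPACE-hard and in EXPTIME. The second is whether derivations can still be exponentially long once the rule in Theorem 10 is added. Our lower bounds do not cover that extension.
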